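# Entropy versus number of input channels in covariance completion: the exact trade-off for self-adjoint dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of disturbance channels needed to explain a state covariance $X$ of a stable linear system is determined by the signature of $Z=-(AX+XA^*)$. Covariance completion weighs a convex surrogate of this number against the entropy $\log\det X$. We ask for the trade-off between the two quantities themselves. For dissipative dynamics we show that, at fixed energy and number of channels, every covariance of maximum entropy is generated by white noise. For self-adjoint dynamics with decay rates $d_1\le\dots\le d_n$ we solve the resulting nonconvex problem. With $m$ channels of arbitrary direction and color,
$$
\max\ \frac{\det X}{(\operatorname{tr}X/n)^n}\;=\prod_{i<j,\ \ i\equiv j\ (\mathrm{mod}\ m)}\left(\frac{d_j-d_i}{d_j+d_i}\right)^{2}.
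$$
The maximum is attained by assigning the ordered modes to the channels cyclically, and for distinct rates we find all optimal covariances. The result also gives determinant-optimal actuator designs and a sharp bound on block Krylov determinants. In a closing example, one channel explains the data while the convex formulation provably uses more than $n/9$.

## I. Introduction

A stochastic model of a large system should reproduce the measured statistics, assume little about the unmeasured ones, and use few sources of randomness. Zare, Chen, Jovanović and Georgiou [1] combine these aims in the covariance completion problem
$$
\begin{array}{ll}
\text{minimize}&-\log\det X+\gamma\|Z\|_*\\
\text{subject to}&AX+XA^*+Z=0,\qquad (CXC^*)\circ E=G.
\end{array}\tag{CC}
$$
Here $G$ holds the measured correlations and $E$ marks their positions. The first term favors high entropy, and the nuclear norm stands in for the number of input channels. This formulation has been applied to turbulent flow [2], and other surrogates have been proposed [3].

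Behind (CC) lies a question that appears not to have been asked: *how much entropy can $m$ channels sustain, and which forcing achieves it?* The admissible covariances form a nonconvex set, since both the directions and the power spectrum of the forcing are free.

It is known that few channels produce ill-conditioned covariances. Eigenvalue decay for Lyapunov equations with low-rank right-hand sides is estimated in [4]–[6], and related bounds on control energy appear in [7]. These estimates do not identify the optimal value or the optimal forcing. The determinant of the Gramian has been used to select actuators from a finite list [8]. With free input directions, the smallest Gramian eigenvalue has been optimized exactly for a symmetric system with one input [9], and its optimal order on short horizons has been found for every input rank [10].

We answer the question exactly for self-adjoint $A$, for all $n$ and $m$. The answer is a sharp form of Hadamard's inequality for matrices $X\succ0$ such that $DX+XD$ has at most $m$ positive eigenvalues, where $D\succ0$ is diagonal. The case $m=1$ can be deduced from Cauchy's determinant and Oppenheim's inequality [11], and the case $m=n-1$ from Strang's theorem on Jordan products [12]. For general $m$ we treat the eigenvalues of $A$ as additional variables and show that a worst counterexample cannot exist.

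Section II formulates the problem and reduces it to white noise. Section III states the main result, and Section IV proves it. Section V gives consequences and an example, and Section VI lists what remains open. Technical proofs are collected in the appendix.

## II. Channels, entropy and color

### A. Admissible covariances

Consider
$$
\dot x=Ax+Bu,
$$
with $A\in\mathbb C^{n\times n}$ Hurwitz, $B\in\mathbb C^{n\times m}$, and $u$ a zero-mean stationary process. For $X\succ0$ put $Z=Z(X)=-(AX+XA^*)$. Let $\pi(Z)$ and $\nu(Z)$ count its positive and negative eigenvalues, and let $\mu(A)$ be the largest geometric multiplicity of an eigenvalue of $A$. We use two facts from [1, Sections II and III], the first of which builds on [13].

- The matrix $X$ is a steady-state covariance for the input matrix $B$ if and only if $Z=BH^*+HB^*$ for some $H$. The least possible number of columns of $B$ is $\max\{\pi(Z),\nu(Z)\}$.
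- One always has $\pi(Z)\ge\mu(A)$, and some $B$ with $\mu(A)$ columns makes $(A,B)$ controllable.

Every positive definite covariance produced by $m$ channels therefore lies in
$$
\mathcal X_m=\{X\succ0:\ \pi(Z(X))\le m\},
$$
which is nonempty exactly when $m\ge\mu(A)$. Define
$$
\sigma(X)=\frac{\det X}{(\operatorname{tr}X/n)^n},\qquad \eta_m(A)=\sup_{X\in\mathcal X_m}\sigma(X),
$$
with $\eta_m(A)=0$ if $\mathcal X_m$ is empty. For a circular Gaussian state, $\log\sigma(X)$ is the entropy minus that of the isotropic state with the same energy. We address two questions:

(i) Can colored forcing reach a higher entropy than white forcing with the same number of channels?

(ii) What is $\eta_m(A)$, and where is it attained?

### B. Color does not increase entropy

**Proposition 1.** *Let $A$ be Hurwitz with $A+A^*\preceq0$, and let $m\ge\mu(A)$. Then $\eta_m(A)$ is attained, and every maximizer has $Z\succeq0$. Thus $Z=BB^*$ for some $B\in\mathbb C^{n\times m}$, and the maximizer is generated by $m$ white-noise channels.*

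*Proof.* Put
$$
f(X)=\log\det X-\operatorname{tr}X+n .
$$
Since $\max_{c>0}f(cX)=\log\sigma(X)$, it suffices to study the maximizers of $f$ on $\mathcal X_m$. They exist because $f$ has compact superlevel sets in the positive definite cone and the condition $\pi(Z)\le m$ is closed.

At a maximizer, let the Hermitian matrix $Y$ solve
$$
-(A^*Y+YA)=X^{-1}-I. \tag{1}
$$
Regard $X$ as a function of $Z$. Then $\mathrm df=\operatorname{tr}(Y\,\mathrm dZ)$. For any matrix $F$ and small real $s$, the matrix $(I+sF)Z(I+sF)^*$ has the signature of $Z$, and stationarity gives $YZ=ZY=0$. Replacing $Z$ by $Z-svv^*$ with $s>0$ does not increase $\pi(Z)$, which gives $Y\succeq0$.

Multiplying (1) by $Z$ on both sides yields $ZX^{-1}Z=Z^2$. Equation (1) also gives
$$
X^{-1}ZX^{-1}=-(X^{-1}A+A^*X^{-1})=-(A+A^*)+2A^*YA+YA^2+(A^*)^2Y .
$$
Hence
$$
Z^3=ZX^{-1}ZX^{-1}Z=Z\,(2A^*YA-A-A^*)\,Z\succeq0,
$$
and so $Z\succeq0$. ∎

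The assumption on $A$ cannot be dropped. For $m=n$ the identity is a maximizer, and $Z(I)=-(A+A^*)$.

## III. The exact trade-off

### A. Assigning modes to channels

Let $A$ be normal. After a unitary change of coordinates, $A=-D$ with $D=\operatorname{diag}(d_1,\dots,d_n)$ and $\operatorname{Re}d_i>0$. White noise entering through a matrix $B$ with rows $b_i$ produces the covariance
$$
X(d,B)=\left[\frac{b_ib_j^*}{d_i+\bar d_j}\right],\qquad DX+XD^*=BB^*.
$$
Whenever this matrix is positive definite, put
$$
g(d,B)=\log\det X-\sum_i\log X_{ii}.
$$
The function $g$ is unchanged when the rows of $B$ are rescaled, or when $d$ is multiplied by a positive number.

The set $\mathcal X_m$ is invariant under diagonal congruence. The arithmetic–geometric mean inequality and Proposition 1 therefore give
$$
\eta_m(A)=\sup_{X\in\mathcal X_m}\frac{\det X}{\prod_iX_{ii}}=\sup_{B\in\mathbb C^{n\times m}}e^{g(d,B)}. \tag{2}
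$$

The simplest designs drive each mode through one channel. An *assignment* is a map $c:\{1,\dots,n\}\to\{1,\dots,m\}$. If each $b_i$ is a nonzero multiple of the unit row $e_{c(i)}$, then $X$ is a direct sum of scaled Cauchy matrices, and $\det X/\prod_iX_{ii}$ equals
$$
P(c)=\prod_{i<j,\ c(i)=c(j)}\left|\frac{d_i-d_j}{d_i+\bar d_j}\right|^2 .
$$

**Proposition 2.** *For normal Hurwitz $A$,*
$$
\max_cP(c)\le\eta_m(A)\le m^n\max_cP(c).
$$

*Proof.* Only the upper bound needs proof. Take $\|b_i\|_2=1$ and $\phi_i(t)=\sqrt{2\operatorname{Re}d_i}\,e^{-d_it}$. Then $e^g$ is the Gram determinant of the vectors $\phi_i\otimes b_i$ in $L^2(0,\infty)\otimes\mathbb C^m$, which is the squared norm of their exterior product. Expanding each $b_i$ in coordinates gives
$$
e^{g/2}\le\sum_cP(c)^{1/2}\prod_i|b_{i,c(i)}|\le\max_cP(c)^{1/2}\prod_i\|b_i\|_1 .
$$
Finally, $\|b_i\|_1\le\sqrt m$. ∎

For real rates $0<d_1\le\dots\le d_n$, the *cyclic assignment* $c(i)\equiv i\pmod m$ has the value
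$$
N_m(d)=\prod_{i<j,\ \ i\equiv j\ (\mathrm{mod}\ m)}\left(\frac{d_j-d_i}{d_j+d_i}\right)^2 .
$$
The next lemma is proved in the appendix, by a convexity argument of the kind used for generalized Wigner lattices [14].

**Lemma 1.** *For ordered real rates, $P(c)\le N_m(d)$ for every assignment $c$. If the rates are distinct, equality holds only for the cyclic assignment, up to renaming the channels.*

### B. Main result

Lemma 1 compares finitely many designs. The main result says that neither mixing the channels nor coloring the noise can improve on the best of them.

**Theorem 1.** *Let $D=\operatorname{diag}(d_1,\dots,d_n)$ with $0<d_1\le\dots\le d_n$. If $X\succ0$ and $DX+XD$ has at most $m$ positive eigenvalues, then*
$$
\det X\le N_m(d)\prod_{i=1}^nX_{ii}. \tag{3}
$$
*If $m\ge\mu(D)$, equality holds for the matrices*
$$
X_{ij}=\begin{cases}\dfrac{\beta_i\bar\beta_j}{d_i+d_j},& i\equiv j\pmod m,\\[1.5ex] 0,&\text{otherwise},\end{cases}\qquad \beta_1,\dots,\beta_n\ne0. \tag{4}
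$$
*When the $d_i$ are distinct, these are the only cases of equality. In particular, $\eta_m(A)=N_m(d)$ for every Hermitian $A$ with eigenvalues $-d_1,\dots,-d_n$.*

The product $N_m(d)$ vanishes exactly when $m<\mu(D)$. Thus (3) is a quantitative form of the constraint $\pi(Z)\ge\mu(A)$ in [1, Proposition 1].

The inequality also applies to the non-oscillatory modes of any stable system. Suppose that $\Phi A=-D\Phi$, with $D$ real diagonal and $\Phi$ of full row rank. Then $X'=\Phi X\Phi^*$ satisfies $DX'+X'D=\Phi Z\Phi^*$, so (3) holds for $X'$ whenever $X\in\mathcal X_m$.

For complex rates, assignments need not be optimal. Let $n=3$, $m=2$, $\omega=e^{2\pi\mathrm i/3}$, $z_k=\omega^k/\sqrt2$ and $d_k=(1-z_k)/(1+z_k)$. Then $\max_cP(c)=6/7$. The rows $b_k=(1,\omega^k)$ give, up to diagonal congruence, the circulant matrix $[(1+\omega^{j-k})/(1-z_j\bar z_k)]$. Its eigenvalues are proportional to $5,6,3$, so $e^g=1215/1372>6/7$.

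## IV. Proof of the determinant inequality

Fix $m$. If $d_i=d_{i+m}$ for some $i$, then $\mathcal X_m$ is empty. We may therefore restrict $d$ to
$$
\mathcal D=\{d:\ 0<d_1\le\dots\le d_n,\ \ d_i<d_{i+m}\text{ for }1\le i\le n-m\}.
$$
Put $h=\log N_m\le0$. With the indices held fixed, the product formula defines $h$ as a smooth function on a neighborhood of $\mathcal D$. By (2), inequality (3) amounts to
$$
g(d,B)\le h(d). \tag{5}
$$
For $n\le m$ this is Hadamard's inequality, so we assume $n>m$.

A *cluster* is a maximal set $J$ of indices with a common rate $d_J$. It consists of at most $m$ consecutive indices. We write $\partial_i=\partial/\partial d_i$ for real variations of the rates, and $\partial_J=\sum_{i\in J}\partial_i$. We also write $[F,F']=FF'-F'F$ and $\{F,F'\}=FF'+F'F$.

### A. Optimality conditions

Write $f(d,B)=f(X(d,B))$. Since
$$
g-f=\sum_i(X_{ii}-1-\log X_{ii})\ge0,
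$$
the functions $f$ and $g$ have equal values and gradients wherever $X$ has unit diagonal.

Let $D^*Y+YD=X^{-1}-I$ as in (1), and put $L=XY$ and $Z=BB^*$. For complex as well as real rates, the two Lyapunov equations give
$$
\mathrm df=2\operatorname{Re}\operatorname{tr}\big((YB)^*\,\mathrm dB\big)-2\operatorname{Re}\operatorname{tr}(L\,\mathrm dD) \tag{6}
$$
and
$$
[D,L]=(Z-XD^*)Y-X(X^{-1}-I-D^*Y)=X-I+ZY. \tag{7}
$$

Now let $d\in\mathcal D$. Call $B$ a *normalized maximizer* if it maximizes $g(d,\cdot)$ and $X$ has unit diagonal. Such a matrix also maximizes $f(d,\cdot)$. Write $L=M+K$, with $M$ Hermitian and $K$ skew-Hermitian.

**Lemma 2.** *At a normalized maximizer,*
$$
YB=0,\qquad [D,M]=0,\qquad [D,K]=X-I,\qquad \operatorname{tr}(DM^2)=\operatorname{tr}(DKK^*).
$$

*Proof.* The first identity follows from (6). The next two are then the skew-Hermitian and Hermitian parts of (7). Finally,
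$$
0=\operatorname{tr}\big(YXY(DX+XD)\big)=2\operatorname{Re}\operatorname{tr}(DL^2)=2\operatorname{tr}\big(D(M^2-KK^*)\big).\qquad∎
$$

### B. Curvature at an optimal input matrix

We need a lower bound on the curvature of $g$ when a cluster moves along the real axis. We obtain it from an upper bound in the imaginary direction, together with subharmonicity. Let $\mathbf 1_J$ be the indicator vector of a cluster and $V_J=\operatorname{diag}(\mathbf 1_J)$. The next two lemmas are proved in the appendix.

**Lemma 3.** *At a normalized maximizer,*
$$
\frac{\mathrm d^2}{\mathrm ds^2}\,g(d+\mathrm is\mathbf 1_J,B)\Big|_{s=0}\le\|[V_J,K]\|_F^2 .
$$

**Lemma 4.** *If $X(d,B)\succ0$, then $\zeta\mapsto g(d+\zeta\mathbf 1_J,B)$ is subharmonic near $\zeta=0$.*

For $p\in\mathbb R^n$ put $\|p\|_d^2=\sum_id_ip_i^2$.

**Proposition 3.** *For $d\in\mathcal D$ there is a normalized maximizer at which $p_i=\partial_ig$ is nondecreasing in $i$ within each cluster and*
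$$
\sum_Jd_J\,\partial_J^2g\ \ge\ -\tfrac12\|p\|_d^2. \tag{8}
$$
*If the rates are distinct, (8) holds at every normalized maximizer.*

*Proof.* A normalized maximizer $B$ exists by Proposition 1 and (2). Since $[D,K]=X-I$, the diagonal block of $X$ on each cluster is the identity. Hence $QB$ is also a normalized maximizer for every unitary $Q$ that commutes with $D$. This substitution replaces $M$ by $QMQ^*$.

Because $M$ commutes with $D$, we may thus take $M$ diagonal, with nonincreasing entries within each cluster. For distinct rates no substitution is needed. By (6), $p_i=-2M_{ii}$.

Lemmas 3 and 4 give
$$
\partial_J^2g\ge-\|[V_J,K]\|_F^2=-2\|V_JK(I-V_J)\|_F^2\ge-2\operatorname{tr}(V_JKK^*).
$$
Multiply by $d_J$ and sum over the clusters. By Lemma 2, the right-hand side becomes $-2\operatorname{tr}(DM^2)=-\frac12\|p\|_d^2$. ∎

The function $h$ satisfies the corresponding equality, as verified in the appendix.

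**Lemma 5.** *For $d\in\mathcal D$,*
$$
\sum_Jd_J\,\partial_J^2h=-\tfrac12\|\nabla h\|_d^2. \tag{9}
$$

### C. The comparison argument

We prove (5) by induction on $n$, comparing $g$ with $\theta h$ for $\theta<1$. This scaling device is familiar from uniqueness proofs for Hamilton–Jacobi equations [15].

Fix $\theta\in(0,1)$ and suppose that
$$
\sup\{g(d,B)-\theta h(d):\ d\in\mathcal D,\ X(d,B)\succ0\}>0 .
$$

*The supremum is attained.* Proposition 2 and Lemma 1 give
$$
g-\theta h\le(1-\theta)h+n\log m .
$$
Hence the supremum is finite, and both $h$ and $g$ are bounded below along a maximizing sequence. Scale the sequence so that $d_1=1$ and $\|b_i\|_2=1$.

Suppose that $d_n$ is unbounded. Then $d_{k+1}/d_k\to\infty$ for some fixed $k$ along a subsequence. Fischer's inequality [11] and the induction hypothesis give
$$
g\le h(d_1,\dots,d_k)+h(d_{k+1},\dots,d_n)=h(d)+o(1)\le\theta h(d)+o(1),
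$$
which contradicts positivity of the supremum.

A subsequence therefore converges. The lower bound on $h$ keeps the limit in $\mathcal D$, and the lower bound on $g$ keeps $X$ positive definite. So the supremum is attained at some $(d,B)$. Since $B$ maximizes $g(d,\cdot)$, we may replace it by the maximizer of Proposition 3.

*First-order condition.* Put $v_i=d_ip_i$. These numbers are nondecreasing within each cluster, so $d+sv\in\mathcal D$ for small $s\ge0$. Maximality and the Cauchy–Schwarz inequality give
$$
\|p\|_d^2\le\theta\sum_id_ip_i\,\partial_ih\le\theta\,\|p\|_d\,\|\nabla h\|_d .
$$
Thus
$$
\|p\|_d^2\le\theta^2\|\nabla h\|_d^2. \tag{10}
$$

*Second-order condition.* A whole cluster can move in both directions within $\mathcal D$, so $\partial_J^2g\le\theta\,\partial_J^2h$ for every $J$. With (8) and (9), this gives
$$
\|p\|_d^2\ge\theta\,\|\nabla h\|_d^2. \tag{11}
$$

Since $n>m$, we have $\partial_nh>0$. Inequalities (10) and (11) then force $\theta\le\theta^2$, a contradiction. Hence $g\le\theta h$ for every $\theta\in(0,1)$, and (5) follows as $\theta\to1$.

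This proves (3). The matrices (4) come from the cyclic assignment and attain equality. The appendix shows that there are no others when the rates are distinct. ∎

## V. Consequences and an example

### A. Actuator design and Krylov determinants

Let $A$ be Hermitian and Hurwitz, and let $\mathcal W(B)$ be the controllability Gramian. In modal coordinates its diagonal entries are $\|b_i\|_2^2/(2d_i)$. Theorem 1 and the arithmetic–geometric mean inequality give
$$
\max_{B\in\mathbb C^{n\times m},\ \|B\|_F^2\le n}\det\mathcal W(B)=\frac{N_m(d)}{\prod_i2d_i}.
$$
The cyclic assignment with unit rows attains this value.

The Kalman matrix satisfies an analogous bound. The case $q=2$ below is related to known estimates for an off-diagonal block of a Hermitian matrix [16].

**Proposition 4.** *Let $T$ be Hermitian with eigenvalues $t_1\le\dots\le t_n$, where $n=mq$. Then*
$$
\max_{B\in\mathbb C^{n\times m},\ \|B\|_F^2\le n}\big|\det[\,B,\ TB,\ \dots,\ T^{q-1}B\,]\big|=\prod_{i<j,\ \ i\equiv j\ (\mathrm{mod}\ m)}(t_j-t_i).
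$$

*Proof.* Take $T$ diagonal, and denote the determinant by $\Delta$. For the upper bound we may assume $\Delta\neq0$. For small $\epsilon>0$ put $d_i=(1+\epsilon t_i)/(1-\epsilon t_i)$. Then $X(d,B)$ is diagonally congruent to
$$
\left[\frac{b_ib_j^*}{1-\epsilon^2t_it_j}\right]=\sum_{k\ge0}\epsilon^{2k}\,T^kBB^*T^k .
$$
Bound its determinant from below by keeping the first $q$ terms, and from above by (3). This gives
$$
\epsilon^{mq(q-1)}|\Delta|^2\le\prod_i\frac{\|b_i\|_2^2}{1-\epsilon^2t_i^2}\ \prod_{i<j,\ i\equiv j}\frac{\epsilon^2(t_j-t_i)^2}{(1-\epsilon^2t_it_j)^2}.
$$
The last product has $mq(q-1)/2$ factors, so the powers of $\epsilon$ cancel. Let $\epsilon\to0$ and use $\prod_i\|b_i\|_2\le1$. For the cyclic assignment with unit rows, $|\Delta|$ is a product of $m$ Vandermonde determinants and equality holds. ∎

### B. Comparison with the convex formulation

Suppose first that $A=-D$ is real diagonal and that the data are the modal variances $X_{ii}$. Theorem 1 then solves the maximum-entropy completion problem with at most $m$ channels, for every $m\ge\mu(A)$: take (4) with $|\beta_i|^2=2d_iX_{ii}$.

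Every completion satisfies $\|Z\|_*\ge\operatorname{tr}Z=2\sum_id_iX_{ii}$, and all of these optimal completions attain equality. The nuclear norm is thus constant along the entire trade-off curve. By Hadamard's inequality, (CC) returns the diagonal completion for every $\gamma$, and this completion needs $n$ channels.

A large gap persists when the variances are measured in other coordinates. The first of the next two propositions is proved in the appendix.

**Proposition 5.** *For every Hurwitz $A$, any positive numbers $G_{11},\dots,G_{nn}$ form the diagonal of a positive definite state covariance generated through some $B\in\mathbb C^{n\times\mu(A)}$.*

**Proposition 6.** *Let $A$ be Hermitian and Hurwitz. Suppose that the data in (CC) determine $\operatorname{tr}X$, and let $X_0\succ0$ be any completion. If $(X,Z)$ solves (CC) and $m=\pi(Z)$, then*
$$
N_m(d)\ge\sigma(X_0)\left(1+\frac{\gamma\,\|Z(X_0)\|_*}{n}\right)^{-n}.
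$$

*Proof.* Optimality along the segment from $X$ to $X_0$, with convexity of the norm, gives
$$
\operatorname{tr}(X^{-1}X_0)\le n+\gamma\big(\|Z(X_0)\|_*-\|Z\|_*\big).
$$
The traces of $X$ and $X_0$ agree, so
$$
\frac{\sigma(X_0)}{\sigma(X)}=\det(X^{-1}X_0)\le\left(1+\frac{\gamma\,\|Z(X_0)\|_*}{n}\right)^n .
$$
Theorem 1 gives $\sigma(X)\le N_m(d)$. ∎

### C. A reaction–diffusion chain

Let $A$ be tridiagonal, with $-3$ on the diagonal and $1$ on the two adjacent diagonals. Its rates
$$
d_k=3-2\cos\frac{k\pi}{n+1}
$$
are distinct and lie in $(1,5)$. For $n=5$, Theorem 1 gives the following trade-off.

| $m$ | Modes sharing a channel | $\eta_m(A)$ |
|---|---|---|
| 5 | none | $1$ |
| 4 | $\{1,5\}$ | $1/3$ |
| 3 | $\{1,4\},\ \{2,5\}$ | $\big((2+\sqrt3)/(16+\sqrt3)\big)^2\approx4.4\times10^{-2}$ |
| 2 | $\{1,3,5\},\ \{2,4\}$ | $1/3267\approx3.1\times10^{-4}$ |
| 1 | all | $1/(3267\cdot8855^2)\approx3.9\times10^{-12}$ |

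Now let $n$ be arbitrary, and let the data be unit variances at all sites. By Proposition 5, one complex channel explains them.

The product $N_m(d)$ has at least $\frac12(n^2/m-n)$ factors, each at most $(2/3)^2$. Proposition 6, with $X_0=I$ and $\|Z(I)\|_*=6n$, shows that the solution of (CC) satisfies
$$
\pi(Z)\ \ge\ \frac{n}{1+\log(1+6\gamma)/\log(3/2)} .
$$
For the value $\gamma=2.2$ used in [1], this exceeds $n/9$. A bounded number of channels would require $\gamma$ to grow at least exponentially with $n$.

## VI. Concluding remarks

For self-adjoint dynamics, the largest entropy that $m$ channels can sustain at fixed energy, or at fixed modal variances, is an explicit function of the spectrum. White noise with a cyclic assignment of modes attains it. The entropy term in (CC) can by itself force many channels, so the signature of the computed $Z$ may greatly exceed the number of disturbances that the data require.

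Two problems remain open. For normal dynamics with complex spectrum, we have determined $\eta_m(A)$ only within the factor $m^n$ of Proposition 2. For general measurement patterns, Theorem 1 bounds the entropy of every completion from above, but the matrices (4) need not match the data.

## Appendix

### Proof of Lemma 1

Put $t_i=\log d_i$ and $\varphi(r)=-2\log\tanh(r/2)$. Then $-\log P(c)$ is the sum of $\varphi(t_j-t_i)$ over the pairs $i<j$ with $c(i)=c(j)$. We have $\varphi''(r)=2\cosh r/\sinh^2r>0$ and
$$
\varphi(r)=\int_0^\infty(\ell-r)_+\,\varphi''(\ell)\,\mathrm d\ell ,
$$
with both sides infinite at $r=0$. Also, $(\ell-|t_i-t_j|)_+$ is the measure of the set of $a$ for which $[a,a+\ell]$ contains both $t_i$ and $t_j$.

Let $n_k(a,\ell)$ count the indices with $t_i\in[a,a+\ell]$ and $c(i)=k$. Then
$$
-\log P(c)=\int_0^\infty\!\!\int_{\mathbb R}\ \sum_{k=1}^m\binom{n_k(a,\ell)}2\,\varphi''(\ell)\,\mathrm da\,\mathrm d\ell .
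$$
For a fixed total $\sum_kn_k$, the inner sum is smallest exactly when the $n_k$ differ by at most one. Each interval contains a run of consecutive indices, so the cyclic assignment minimizes the integrand everywhere.

If the rates are distinct, each run occurs for a set of $(a,\ell)$ of positive measure. An optimal assignment must then send any $\min\{m,n\}$ consecutive indices to different channels, and so it is cyclic. ∎

### Proof of Lemma 3

We construct a perturbation of $B$ that preserves stationarity to first order. Its form is suggested by Schlesinger's equations for isomonodromic deformations, but the verification is direct.

Put
$$
V=V_J,\qquad R=[V,Y],\qquad W=[V,L].
$$
Since $V$ is a polynomial in $D$, it commutes with $M$. Thus $W=[V,K]$ is Hermitian, while $R$ is skew-Hermitian. From $YB=0$ we get $XRB=-LVB=WB$. Hence $XRZ=WZ$ and $ZRX=-ZW$.

Consider the path
$$
D_s=D+\mathrm isV,\qquad B_s=B+sU,\qquad U=-\mathrm iWB,
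$$
and let dots denote derivatives at $s=0$. The Lyapunov equation for $X$ gives
$$
\{D,\dot X\}=-\mathrm i\big([W,Z]+[V,X]\big).
$$
Since $\{D,R\}=[V,X^{-1}]$, we also have
$$
\{D,XRX\}=ZRX+XRZ-X\{D,R\}X=[W,Z]+[V,X].
$$
The map $\{D,\cdot\}$ is invertible, so $\dot X=-\mathrm iXRX$.

The equation for $Y$ now gives
$$
\{D,\dot Y\}=\mathrm iR-X^{-1}\dot XX^{-1}=2\mathrm iR .
$$
Moreover,
$$
\{D,YXY\}=\{D,Y\}XY+YX\{D,Y\}-YZY=2Y-2M .
$$
Taking the commutator with $V$ shows that $\dot Y=\mathrm i[V,YXY]=\mathrm i(RL+YW)$. As $LB=0$, it follows that
$$
\dot YB+YU=0,\qquad \dot L=\dot XY+X\dot Y=\mathrm iLW. \tag{12}
$$

Let $\mathcal H$ be the real Hessian form of $(s,B')\mapsto f(d+\mathrm is\mathbf 1_J,B')$ at $(0,B)$. Put $\xi=(1,U)$ and $\xi'=(0,U)$. Differentiating (6) along the path and using (12) gives
$$
\mathcal H(\xi,\xi')=0,\qquad \mathcal H(\xi,\xi)=2\operatorname{Re}\operatorname{tr}(LWV)=\operatorname{tr}W^2=\|W\|_F^2 .
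$$
Since $B$ maximizes $f(d,\cdot)$, we have $\mathcal H(\xi',\xi')\le0$. Therefore
$$
\mathcal H(\xi-\xi',\xi-\xi')\le\|W\|_F^2 .
$$
Along the line with direction $\xi-\xi'=(1,0)$, the diagonal of $X$ stays equal to one. Hence $f=g$ on this line, and the lemma follows. ∎

### Proof of Lemma 4

Partition all matrices according to $J$ and its complement $J'$, and put $\delta=d_J+\zeta$. The block $X_{J'J'}$ does not depend on $\zeta$, and
$$
X_{JJ'}=B_JB_{J'}^*(\delta I+D_{J'})^{-1}
$$
is holomorphic in $\zeta$. So is $\Gamma=[\,I,\ -X_{JJ'}X_{J'J'}^{-1}\,]$.

We have $\Gamma X=[\,S,\ 0\,]$, where $S$ is the Schur complement of $X_{J'J'}$. Multiplying the Lyapunov equation by $\Gamma$ on the left and $\Gamma^*$ on the right gives
$$
2(\operatorname{Re}\delta)\,S=(\Gamma B)(\Gamma B)^* .
$$
Now $\det X=\det S\,\det X_{J'J'}$, and $X_{ii}=\|b_i\|_2^2/(2\operatorname{Re}\delta)$ for $i\in J$. The factors $\operatorname{Re}\delta$ cancel, leaving
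$$
g=\text{const}+\log\det\big((\Gamma B)(\Gamma B)^*\big).
$$
By the Cauchy–Binet formula, this determinant is a sum of squared moduli of holomorphic functions. Its logarithm is therefore subharmonic. ∎

### Proof of Lemma 5

Distinct indices in a cluster are not congruent modulo $m$, so $\partial_J^2h=\sum_{i\in J}\partial_i^2h$. For congruent $i\ne j$ put $a_{ij}=2d_j/(d_i^2-d_j^2)$. Then $\partial_ih=2\sum_ja_{ij}$, and
$$
\sum_id_i\Big(\partial_i^2h+\tfrac12(\partial_ih)^2\Big)=2\sum_{i,j}d_i\big(\partial_ia_{ij}+a_{ij}^2\big)+2\sum_{i,j,k}d_ia_{ij}a_{ik}.
$$
The sums on the right run over ordered tuples of distinct congruent indices. Their summands are, respectively,
$$
\frac{4d_id_j(d_j-d_i)}{(d_i^2-d_j^2)^2}\qquad\text{and}\qquad\frac{4d_id_jd_k}{(d_i^2-d_j^2)(d_i^2-d_k^2)} .
$$
The first is antisymmetric in $i,j$. The second sums to zero over the cyclic permutations of $i,j,k$. Both sums vanish. ∎

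### Proof of the equality statement in Theorem 1

Let the rates be distinct, and let $X$ attain equality in (3). If $n\le m$, then $X$ is diagonal by the equality case of Hadamard's inequality. Assume $n>m$, and rescale $X$ to have unit diagonal. It then maximizes $\sigma$, so Proposition 1 gives $X=X(d,B)$ for a normalized maximizer $B$.

By (5), the point $(d,B)$ is an interior maximum of $g-h$. Thus $p=\nabla h$, and (8) and (9) give $\sum_kd_k\,\partial_k^2(g-h)\ge0$. The Hessian of $g-h$ in $(d,B)$ is negative semidefinite. Each diagonal entry $\partial_k^2(g-h)$ must therefore vanish, together with its whole row. In particular, $\partial_k\nabla_Bg=0$.

Fix $k$. Replace $d_k$ by $d_k+s$ and $b_k$ by $\sqrt{1+s/d_k}\;b_k$, which preserves the unit diagonal. Since $g$ is invariant under row scaling, along this path
$$
2YB=\nabla_Bg=O(s^2).
$$
Hence $LB=O(s^2)$, and (7) gives $L_{ij}=b_ib_j^*/(d_i^2-d_j^2)+O(s^2)$ for $i\ne j$, with all quantities evaluated at $s$.

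Take $i\ne k$, and multiply row $i$ of $LB$ on the right by $\Pi=I-b_i^*b_i/\|b_i\|_2^2$. This removes the term $L_{ii}b_i$. Up to $O(s^2)$, the only remaining term that depends on $s$ is, in the original variables,
$$
\frac{1+s/d_k}{d_i^2-(d_k+s)^2}\,(b_ib_k^*)\,b_k\Pi .
$$
The scalar factor has derivative $(d_i^2+d_k^2)/\big(d_k(d_i^2-d_k^2)^2\big)\ne0$ at $s=0$. Therefore $(b_ib_k^*)\,b_k\Pi=0$.

Any two rows of $B$ are thus orthogonal or parallel. After right multiplication by a unitary matrix, $B$ comes from an assignment. By Lemma 1 this assignment is cyclic, which gives (4). ∎

### Proof of Proposition 5

Let $m=\mu(A)$. Some maximal minor of the Kalman matrix of $(A,F)$ is a nonzero polynomial in $F\in\mathbb C^{n\times m}$. It cannot vanish identically on the torus $|F_{ik}|^2=G_{ii}/m$. Choose $F$ on this torus with $(A,F)$ controllable.

For real diagonal $\Lambda$ near $I$, put $B_\Lambda=A\Lambda F$. The pair $(A,B_\Lambda)$ is controllable, so its Gramian $\mathcal W(B_\Lambda)$ is positive definite. Define
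$$
X=\Lambda FF^*\Lambda+\epsilon\,\mathcal W(B_\Lambda).
$$
Then $Z(X)=B_\Lambda H^*+HB_\Lambda^*$ with $H=\frac\epsilon2B_\Lambda-\Lambda F$, and $X\succ0$ for $\epsilon>0$.

At $(\Lambda,\epsilon)=(I,0)$ the diagonal of $X$ equals the data. Its Jacobian with respect to $\Lambda$ is the invertible matrix $2\operatorname{diag}(G_{ii})$. By the implicit function theorem, the data can be matched for all small $\epsilon>0$. ∎
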